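# What Best-vs-Worst Accuracy Certifies: Exact Regions, Extremal Rewards, and Design Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are often trained and validated on Best-vs-Worst pairs, formed from the highest- and lowest-ranked of $N$ sampled responses, and are then used to compare ordinary responses. We determine, for every $N$, exactly which combinations of Best-vs-Worst error and ordinary pairwise error can occur. For $N=3$ the two errors are affine functions of Spearman's $\rho$ and Kendall's $\tau$, so this case is the exact $\tau$–$\rho$ region of Schreyer, Paulin and Trutschnig. We obtain all $N$ from a stronger theorem with a short proof. Among rankings with a given pairwise error, one family of block reversals has the stochastically smallest rank gaps on misordered pairs, and it is the only such family. It follows that a Best-vs-Worst error of $\varepsilon$ guarantees a pairwise error of at most $\varepsilon^{1/(N-1)}$, and this value is attained whenever it is the reciprocal of an integer. For example, 99.2% accuracy at $N=8$ is compatible with chance-level pairwise accuracy. We also give the sharp conversion from Bradley–Terry loss to pairwise error, and show that block reversals govern the worst case for three other Best-of-$N$ mechanisms.

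## 1 Introduction

A common way to build preference data is to sample $N$ responses, label the best as chosen, and label the worst as rejected (Pace et al., 2024; Yuan et al., 2024). Pukdee, Balcan and Ravikumar (2026b) analyze reward learning from such data. They point out that a large $N$ concentrates the data on extreme comparisons. They also single out the *between mass* of a pair, the base probability of the responses ranked between its two members, as the quantity that drives its margin.

Their accuracy bound concerns a reference mechanism with an independently drawn rejected response, and it assumes a bounded, realizable hypothesis class. We ask what can be said about Best-vs-Worst itself, with no assumption on the reward model.

1. If a reward model has a given accuracy on Best-vs-Worst pairs, which accuracies can it have on two independent responses?
2. Which reward models make the two accuracies as different as possible?

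Best-vs-Worst samples a pair with weight proportional to the $(N-2)$th power of its between mass. A general binary classifier could therefore hide all of its errors on the closest pairs. A reward model cannot, because its errors are transitive: two consecutive reversed pairs force a reversed pair with larger between mass. The answer depends on exactly how much this constraint costs.

**Contributions.**

1. *Extremal rewards:* At any fixed pairwise error, the between mass of a misordered pair is stochastically smallest when the ranking is reversed inside equal blocks and one block that may be shorter (Theorem 4.1). These error patterns are the only extremizers, and they are optimal for every nondecreasing weighting of between mass at once.
2. *Exact regions:* We find all attainable pairs of pairwise and Best-vs-Worst errors, for one context (Theorem 4.2) and for many (Theorem 4.3). This gives the best possible conversion from Bradley–Terry loss to pairwise error (Corollary 4.4).
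3. *Design principles:* Best-vs-Random gives a stronger guarantee than Best-vs-Worst, with exponent $N/2$ in place of $N-1$. For the two independent variants, the worst case reduces to choosing a partition of an interval. When test pairs are drawn independently from one distribution, that distribution is an optimal base distribution at every target error $1/k$ (Section 5).

## 2 Related work

**Learning from Best-of-$N$ Preference Data.** Pukdee et al. (2026a) bound the accuracy of Bradley–Terry learning through margin and connectivity, and Pukdee et al. (2026b) study both under Best-of-$N$ sampling. We use the four mechanisms of the latter paper. Connectivity compares squared margin errors within a hypothesis class, whereas we compare ranking errors over all reward functions. Zhou et al. (2024) observe empirically that pairwise and Best-of-$N$ evaluations score reward models differently. Passing from conditional to averaged guarantees through a convex minorant, as we do in Section 4.3, is standard for surrogate losses (Bartlett et al., 2006).

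**Exact Regions for Rank Correlations.** Daniels (1950) and Durbin and Stuart (1951) proved the classical inequalities between Kendall's $\tau$ and Spearman's $\rho$. The exact region remained open until Schreyer, Paulin and Trutschnig (2017), which is the work closest to ours. Their region is the case $N=3$ of Theorem 4.2. Our extremal rankings are reflections of their prototypes, and the idea of filling the region by a homotopy is also theirs. Their inequality is proved by an induction over weighted permutations that uses the cubic form of $\rho$. Our proof is different and covers every monotone weight. Recent work finds exact regions for other pairs of coefficients, including Spearman's footrule and Blest's coefficient (Ansari and Rockel, 2026; Rockel, 2026a,b). We know of no earlier determination of the region for any $N\ge4$.

**Inversions and Extremal Densities.** Sack and Úlfarsson (2012) enumerate the inversions of a fixed length by splitting a permutation into residue classes. We use the same splitting, and obtain our inequality by merging two classes. Equal parts with one smaller part also solve the triangle and clique density problems (Razborov, 2008; Reiher, 2016), but we do not use those theorems. The proof of Theorem 5.2 adapts the weight-shifting method of Motzkin and Straus (1965) and Bollobás (1976).

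## 3 Problem Setup

A context $x$ is drawn from a distribution on a finite set. Outcomes are drawn from $P_{\text{base}}(\cdot\mid x)$ and ordered, without ties, by a latent reward $r^*(x,\cdot)$. We write a draw as $y_x(U)$, with $U$ uniform on $[0,1)$, and allow two cases.

- In the *finite* case, $y_x$ is constant on consecutive intervals. They correspond to the outcomes in increasing order of $r^*$, and their lengths are the base probabilities.
- In the *diffuse* case, the base distribution has no atoms. We identify each outcome with its score quantile, so $y_x(u)=u$. The between mass of $u<v$ is then $v-u$.

A reward model $r$ is any Borel function, with margin $\Delta_r(x;y,y')=r(x,y)-r(x,y')$. In the diffuse case, $r$ is *tie-free* if every level set of $r(x,\cdot)$ is null. We write $|\cdot|$ for Lebesgue measure and $z_+=\max(z,0)$.

**Definition 3.1 (Accuracy, error and loss).** Let $y^+$ and $y^-$ be the best and worst of $N\ge2$ independent draws, and let $\Delta=\Delta_r(x;y^+,y^-)$. Define
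$$
\mathrm{Acc}_N(r)=\Pr[\Delta>0],\qquad \mathrm{Err}_N(r)=\Pr[y^+\ne y^-,\ \Delta\le0],
$$
$$
\mathcal L_N(r)=\mathbb E\big[\log(1+\exp(-\Delta))\,\mathbf 1\{y^+\neq y^-\}\big].
$$
We call $\mathrm{Err}_2$ the *pairwise error* and $\mathcal L_N$ the *Bradley–Terry loss*.

Discarding collisions divides all three quantities by $\Pr[y^+\neq y^-]$, which does not depend on $r$. In the diffuse case this probability is one, and $\mathrm{Acc}_N=1-\mathrm{Err}_N$.

**Definition 3.2 (Transitive set).** A Borel set $R\subseteq\{(u,v):0\le u<v<1\}$ is *transitive* if $(u,v),(v,z)\in R$ implies $(u,z)\in R$. Its Best-vs-Worst mass is
$$
e_N(R)=N(N-1)\iint_R(v-u)^{N-2}\,du\,dv. \tag{1}
$$

The weight in (1) is the joint density of the minimum and maximum of $N$ uniform variables. For a fixed context, consider the *error set*
$$
\{(u,v):\ u<v,\ \ y_x(u)\ne y_x(v),\ \ r(x,y_x(u))\ge r(x,y_x(v))\}
$$
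and the *correct set* $\{(u,v):u<v,\ r(x,y_x(u))<r(x,y_x(v))\}$. Both are transitive. Their masses $e_N$ are the values of $\mathrm{Err}_N$ and $\mathrm{Acc}_N$ conditional on $x$.

**Definition 3.3 (Block pattern).** For $p\in(0,1]$, put
$$
m=\lceil1/p\rceil,\qquad q=1-(m-1)p\in(0,p].
$$
Divide $[0,1)$ into $m-1$ intervals of length $p$ and one of length $q$, in any order. The set of pairs $u<v$ that share an interval is a *$p$-block pattern*.

A block pattern is the error set of a *block reversal*, a reward that orders the blocks correctly and reverses the order inside each one. Its mass is
$$
S_N(p)=(m-1)p^N+q^N .
$$
With $S_N(0)=0$, each $S_N$ is a continuous, strictly increasing bijection of $[0,1]$.

**Definition 3.4 (Boundary curve).** Let $\Phi_N=S_N\circ S_2^{-1}$. Explicitly, $\Phi_N(0)=0$, and for $m\ge2$ and $\frac1m\le e\le\frac1{m-1}$,
$$
\Phi_N(e)=(m-1)\Big(\frac{1+z}{m}\Big)^N+\Big(\frac{1-(m-1)z}{m}\Big)^N,\qquad z=\sqrt{\frac{me-1}{m-1}}.
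$$

## 4 Characterizing the Best-vs-Worst Region

### 4.1 Between Mass of Errors

Our central result does not involve $N$. It bounds the mass of errors above every between-mass threshold.

**Theorem 4.1 (Block patterns have the shortest errors).** *Let $R$ be transitive, with $e_2(R)=S_2(p)$ for some $p\in(0,1]$. Then for every $t\ge0$,*
$$
2\,\big|\{(u,v)\in R:\ v-u>t\}\big|\ \ge\ (m-1)(p-t)_+^2+(q-t)_+^2. \tag{2}
$$
*Equality holds for all $t$ if and only if $R$ is a $p$-block pattern up to a null set.*

By integrating (2), block patterns minimize $\iint_R w(v-u)\,du\,dv$ at fixed pairwise error for every bounded nondecreasing $w$. Powers of $v-u$ give Best-vs-Worst. Step functions give evaluations that keep only the pairs whose between mass exceeds a threshold.

The proof counts runs of consecutive errors along an arithmetic progression of quantiles with step $t$. By transitivity, interleaving two such progressions cannot reduce the number of runs. Averaging over their offsets compares the errors at gap $t$ with the errors at smaller gaps. Because run counts are integers, the resulting differential inequality is sharp. All proofs for this section are in Appendix A.

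### 4.2 One Context

**Theorem 4.2 (Exact region for one context).** *Let $N\ge3$ and suppose there is a single context.*

1. *For every finite or diffuse base distribution and every $r$,*
$$
\mathrm{Err}_N(r)\ge\Phi_N(\mathrm{Err}_2(r)),\qquad \mathrm{Acc}_N(r)\ge\Phi_N(\mathrm{Acc}_2(r)).
$$
2. *Equality holds in the first inequality if and only if the error set is null or is a block pattern up to a null set. The same holds for the second inequality and the correct set.*
3. *In the diffuse case, the set of attainable pairs $(\mathrm{Err}_2,\mathrm{Err}_N)$ is exactly*
$$
\Omega_N=\{(e,\varepsilon)\in[0,1]^2:\ \Phi_N(e)\le\varepsilon\le1-\Phi_N(1-e)\}.
$$
*Every point of $\Omega_N$ is attained by a tie-free reward and is a limit of points attained with finite uniform base distributions.*

For a tie-free reward, Kendall's and Spearman's coefficients between $r$ and $r^*$ are $\tau=1-2\,\mathrm{Err}_2$ and $\rho=1-2\,\mathrm{Err}_3$; compare Schreyer et al. (2017, Lemma 3.1). Thus $\Omega_3$ is their region in different coordinates.

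**Remark:** Applying Jensen's inequality to the known case $N=3$ loses a factor exponential in $N$. At $e=1/k$ it gives $\mathrm{Err}_N\ge\binom N2 3^{2-N}e^{N-1}$, while the exact minimum is $e^{N-1}$. The ratio is about $26$ for $N=8$ and about $40{,}000$ for $N=16$.

### 4.3 Many Contexts

A reward model can make different amounts of error in different contexts, which makes the region convex. Let $\Psi_N$ be the greatest convex function below $\Phi_N$ on $[0,1]$.

**Theorem 4.3 (Exact region for many contexts).** *Let $N\ge3$. For every context distribution, base distribution and reward model,*
$$
\mathrm{Err}_N(r)\ \ge\ \Psi_N(\mathrm{Err}_2(r))\ \ge\ \mathrm{Err}_2(r)^{N-1},
$$
*and the same holds with $\mathrm{Acc}$ in place of $\mathrm{Err}$. Over all diffuse problems, the attainable pairs $(\mathrm{Err}_2,\mathrm{Err}_N)=(e,\varepsilon)$ are exactly those with*
$$
\Psi_N(e)\le\varepsilon\le1-\Psi_N(1-e).
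$$
*Moreover, $\Psi_N(1/k)=k^{1-N}$ for every integer $k\ge1$, and $\Psi_N$ is affine on $[\frac1{k+1},\frac1k]$ whenever $k\ge N-2$.*

The same curve converts the training objective into a ranking guarantee.

**Corollary 4.4 (Sharp Bradley–Terry guarantee).** *For every $N\geq 3$ and every reward model,*
$$
\mathcal L_N(r)\ge(\log2)\,\Psi_N(\mathrm{Err}_2(r)),\qquad\text{so}\qquad \mathrm{Err}_2(r)\le\Big(\frac{\mathcal L_N(r)}{\log 2}\Big)^{1/(N-1)}.
$$
*For each $e\in[0,1]$, the infimum of $\mathcal L_N(r)$ over all problems and rewards with $\mathrm{Err}_2(r)=e$ equals $(\log2)\Psi_N(e)$.*

## 5 Comparing Data Designs

We now vary the rejected response and the base distribution. Proofs are in Appendix B.

### 5.1 Best-vs-Random

Under Best-vs-Random, the rejected response is uniform among the other $N-1$ candidates. Define $\mathrm{Err}^{\mathrm{BR}}_N$ and $\mathrm{Acc}^{\mathrm{BR}}_N$ as in Definition 3.1. This case is elementary, because the least frequently sampled pairs already form a transitive set.

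**Proposition 5.1 (Best-vs-Random region).** *For every reward model,*
$$
\mathrm{Err}^{\mathrm{BR}}_N(r)\ge\mathrm{Err}_2(r)^{N/2},\qquad \mathrm{Acc}^{\mathrm{BR}}_N(r)\ge\mathrm{Acc}_2(r)^{N/2}.
$$
*Over all diffuse problems, these inequalities describe the attainable region exactly.*

The table gives the largest error under each mechanism that still guarantees a target pairwise accuracy in the diffuse case. Every entry is exact.

| Target pairwise accuracy | Best-vs-Worst, $N=4$ | Best-vs-Random, $N=4$ | Best-vs-Worst, $N=8$ | Best-vs-Random, $N=8$ |
|---|---|---|---|---|
| 50% | $1/8$ | $1/4$ | $1/128$ | $1/16$ |
| 75% | $1/64$ | $1/16$ | $1/16384$ | $1/256$ |
| 90% | $10^{-3}$ | $10^{-2}$ | $10^{-7}$ | $10^{-4}$ |

### 5.2 Independent Rejected Responses

In Best-vs-Independent (BI), the rejected response is a fresh base draw. In Best-vs-Worst-Independent (BWI), it is the worst of $N$ fresh draws. Even $r^*$ misorders some of these pairs, so we measure the *regret* of $r$, which is the accuracy of $r^*$ minus that of $r$. For a tie-free reward with error sets $R_x$ in the diffuse case, the regret is
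$$
\mathrm{Reg}_W(r)=\mathbb E_x\iint_{R_x}W(u,v)\,du\,dv .
$$
Here $W(u,v)$ is the density of choosing $v$ and rejecting $u$, minus the density of the opposite event:
$$
W_{\mathrm{BI}}=N(v^{N-1}-u^{N-1}),\qquad W_{\mathrm{BWI}}=N^2\big[(v(1-u))^{N-1}-(u(1-v))^{N-1}\big].
$$
The coupled mechanisms have $W_{\mathrm{BR}}=Nv^{N-2}$ and $W_{\mathrm{BW}}=N(N-1)(v-u)^{N-2}$. All four weights satisfy the hypothesis of the next theorem.

**Theorem 5.2 (Reduction to block reversals).** *Let $W$ be continuous on $\{0\le u\le v\le1\}$, nonincreasing in $u$ and nondecreasing in $v$. For every $\lambda\in\mathbb R$,*
$$
\inf_{r\text{ tie-free}}\big[\mathrm{Reg}_W(r)-\lambda\,\mathrm{Err}_2(r)\big]
=\inf\ \sum_{i=1}^k\Big[\iint_{c_{i-1}\le u<v<c_i}W\,du\,dv-\lambda(c_i-c_{i-1})^2\Big],
$$
*where the second infimum is over all $k$ and all $0=c_0<\dots<c_k=1$.*

Over all context distributions, the attainable pairs $(\mathrm{Err}_2,\mathrm{Reg}_W)$ form a convex set. The theorem gives its lower supporting lines, and replacing $r$ by $-r$ gives the upper ones. For BI and BWI this description is variational; we do not have a closed form.

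### 5.3 The Base Distribution

Pukdee et al. (2026b) propose reshaping the base distribution to suit the test comparisons. When the two test responses are independent draws from one distribution $Q$, we can identify an optimal shape for the worst-case guarantee.

**Proposition 5.3 (Matching the test distribution).** *Consider one context whose outcomes form an interval ordered by $r^*$. Let $P_{\text{base}}$ and $Q$ be atomless, and let $N\ge3$ and $k\ge2$. Let $E_k$ be the supremum of the pairwise error under $Q$ over rewards with $\mathrm{Err}_N\le k^{1-N}$ under $P_{\text{base}}$. Then $E_k\ge1/k$, with equality if $P_{\text{base}}=Q$. If $P_{\text{base}}\ne Q$, the inequality is strict for all large $k$.*

> **Design Principles.**
> 1. To guarantee a pairwise error of at most $1/k$ from Best-vs-Worst error alone, that error must be at most $k^{1-N}$.
> 2. Prefer Best-vs-Random for validation. At these targets, Best-vs-Worst with $N$ candidates guarantees only as much as Best-vs-Random with $2N-2$.
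> 3. If test pairs are independent draws from one distribution, draw the validation candidates from that distribution.

These are worst-case statements over all reward models. They are compatible with the finding of Pukdee et al. (2026b) that a larger $N$ can help a particular model class when labels are scarce.

## 6 Conclusion and Future Work

We determined how far Best-vs-Worst accuracy can differ from pairwise accuracy for every $N$, and found all extremal error patterns. A single stochastic ordering accounts for all of these regions, including the classical one for Kendall's $\tau$ and Spearman's $\rho$. We leave open the exact region of $(\mathrm{Err}_M,\mathrm{Err}_N)$ for $3\le M<N$, the one-context regions for the independent variants, and the effect of a noisy selection oracle.

## A Proofs for Characterizing the Best-vs-Worst Region

Fix a transitive set $R$. For $t>0$, let
$$
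b(t)=\big|\{u\in[0,1):(u,u+t)\notin R\}\big|,\qquad J(t)=\int_0^tb(s)\,ds .
$$
A pair with $u+t\ge1$ is never in $R$, so $b(t)=1$ for $t\ge1$.

Let $X\subset[0,1)$ be finite. Call $u\in X$ *terminal* if $u=\max X$, or if $(u,u')\notin R$ for the next element $u'$ of $X$. Write $\mathrm{runs}(X)$ for the number of terminal points.

**Lemma A.1 (Adding points cannot reduce runs).** *If $X\subseteq X'$, then $\mathrm{runs}(X)\le\mathrm{runs}(X')$.*

*Proof.* Let $u$ be terminal in $X$, with next element $u'$. Then $X'$ has a terminal point in $[u,u')$, since otherwise transitivity would give $(u,u')\in R$. To $\max X$ we assign the terminal point $\max X'$. The points assigned in this way are distinct. ∎

**Lemma A.2 (Minimum of two integer variables).** *Let $Z,Z'$ be independent, identically distributed, bounded integer variables with mean $\mu$. Then $\mathbb E\min(Z,Z')\le\mu_+^2$.*

*Proof.* If $\mu\notin(0,1)$, then $\mathbb E\min(Z,Z')\le\mu\le\mu_+^2$.

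Suppose $\mu\in(0,1)$. Every integer $z$ satisfies $|z-\mu|\ge\mu+(1-2\mu)z$, because the difference is $2\mu(z-1)$ for $z\ge1$ and $-2(1-\mu)z$ for $z\le0$. By Jensen's inequality,
$$
\mathbb E|Z-Z'|\ge\mathbb E|Z-\mu|\ge2\mu(1-\mu).
$$
Hence $\mathbb E\min(Z,Z')=\mu-\frac12\mathbb E|Z-Z'|\le\mu^2$. ∎

The next lemma is the main step.

**Lemma A.3 (Interleaving inequality).** *For every integer $m$ and every $t\in(0,1]$,*
$$
mt^2-2J(t)\le\big(mt-b(t)\big)_+^2 .
$$

*Proof.* For $\theta\in[0,t)$, let $X_\theta=(\theta+t\mathbb Z)\cap[0,1)$. These sets partition $[0,1)$. A point $u\in X_\theta$ is terminal exactly when $(u,u+t)\notin R$, so
$$
\int_0^t\mathrm{runs}(X_\theta)\,d\theta=b(t). \tag{3}
$$

Now let $\theta'\ne\theta$ and $s=(\theta'-\theta)\bmod t\in(0,t)$. A point $u\in X_\theta$ is terminal in $X_\theta\cup X_{\theta'}$ exactly when $(u,u+s)\notin R$. For fixed $\theta$, the map $\theta'\mapsto s$ preserves measure. The number of such points therefore integrates over $(\theta,\theta')$ to $\int_0^tb(s)\,ds$. The points of $X_{\theta'}$ contribute the same amount, so
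$$
\int_0^t\!\!\int_0^t\mathrm{runs}(X_\theta\cup X_{\theta'})\,d\theta\,d\theta'=2J(t). \tag{4}
$$

Take $\theta,\theta'$ independent and uniform on $[0,t)$, and put $Z=m-\mathrm{runs}(X_\theta)$ and $Z'=m-\mathrm{runs}(X_{\theta'})$. By (3), their mean is $m-b(t)/t$. By Lemma A.1,
$$
m-\mathrm{runs}(X_\theta\cup X_{\theta'})\le\min(Z,Z').
$$
Taking expectations, (4) and Lemma A.2 give $m-2J(t)/t^2\le(m-b(t)/t)_+^2$. Multiply by $t^2$. ∎

### Proof of Theorem 4.1

**Part 1: The inequality.** Let $H(t)$ be the left side of (2), and let $e=H(0)=(m-1)p^2+q^2$. The claim is immediate for $t=0$ and for $t\ge p$.

For $t\in(0,1]$, put $G(t)=mt^2-2J(t)$. Since $H(t)=2\int_t^1(1-b(s))\,ds$, we have $H(t)=e-2t+2J(t)$. Using $(m-1)p+q=1$, this becomes
$$
H(t)=(m-1)(p-t)^2+(q-t)^2-G(t). \tag{5}
$$
In particular, $H(p)\ge0$ gives $G(p)\le(p-q)^2$.

The function $G$ is Lipschitz, with $G'(t)=2(mt-b(t))$ almost everywhere. By Lemma A.3, $G'\ge2\sqrt G$ almost everywhere on $\{G>0\}$. On that set, $\sqrt G$ is therefore locally Lipschitz with derivative at least one almost everywhere. Consequently, if $G(t)>0$ for some $t<p$, then $G$ stays positive on $[t,p]$ and
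$$
\sqrt{G(t)}\le\sqrt{G(p)}-(p-t)\le t-q .
$$
Thus $G(t)\le(t-q)_+^2$ for all $0<t<p$. Substituting into (5) proves (2), because $(q-t)^2-(t-q)_+^2=(q-t)_+^2$.

**Part 2: Equality allows at most $m$ runs.** A block of length $\ell$ contributes $(\ell-t)_+^2$ to $H(t)$, so block patterns give equality. Conversely, suppose equality holds for all $t$. Then $H(p)=0$, and differentiating gives
$$
b(t)=(m-1)\min(p,t)+\min(q,t)\le mt\qquad\text{for almost every }t>0 .
$$

Let $\Pi_n$ be the restriction to $[0,1)$ of a Poisson process of rate $n$ on $[0,\infty)$. The gap following a given point is exponential with rate $n$, so the Mecke formula gives
$$
\mathbb E\,\mathrm{runs}(\Pi_n)=n\int_0^\infty n\exp(-nt)\,b(t)\,dt\le m .
$$
Suppose that for some $k$, the $k$-tuples with at least $m+1$ runs have positive measure. Then $\Pi_1$ has at least $m+1$ runs with some probability $\delta>0$. The process $\Pi_n$ is a union of $n$ independent copies of $\Pi_1$, so Lemma A.1 gives
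$$
\mathbb E\,\mathrm{runs}(\Pi_n)\ge(m+1)\big(1-(1-\delta)^n\big).
$$
This exceeds $m$ for large $n$, a contradiction. Hence almost every finite tuple has at most $m$ runs.

**Part 3: Recovering the blocks.** Call an interval *full* if almost every pair $u<v$ inside it belongs to $R$. Set $c_0=0$, and let $c_i$ be the largest $c\in[c_{i-1},1]$ for which $(c_{i-1},c)$ is full.

We claim that $c_m=1$. Suppose not. For $1\le i\le m$ and $z\in(c_i,1]$, the interval $(c_{i-1},z)$ is not full, so neither is $(z',z)$ for some $z'\in(c_{i-1},z)$. Starting from $z_m=1$ and working downward, we obtain $z_0<\dots<z_m$ such that no $(z_{i-1},z_i)$ is full. Choosing a pair outside $R$ in each of these intervals gives a positive-measure set of $2m$-tuples with at least $m+1$ runs. This contradicts Part 2.

Let $I_i=(c_{i-1},c_i)$ have length $\ell_i$. Since $I_i$ is full and $H(p)=0$, we have $\ell_i\le p$. Since $(m-1)p<1$, all the lengths are positive, and
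$$
\ell_i+\ell_j\ge1-(m-2)p>p\qquad(i\neq j).
$$

Suppose $R\cap(I_i\times I_j)$ has positive measure for some $i<j$. By Fubini's theorem, it contains a pair $(u,v)$ such that $(u',u)\in R$ for almost every $u'\in(c_{i-1},u)$ and $(v,v')\in R$ for almost every $v'\in(v,c_j)$. By transitivity, $R$ contains almost all of $(c_{i-1},u)\times(v,c_j)$. As $c_j-c_{i-1}>p$, this contradicts $H(p)=0$.

Up to a null set, $R$ therefore consists of the pairs that share an interval $I_i$. Finally, the identity $\sum_i(\ell_i-t)_+^2=(m-1)(p-t)_+^2+(q-t)_+^2$ for all $t\geq 0$ determines the multiset of lengths. ∎

### Proof of Theorem 4.2

**Part 1: Inequalities and equality cases.** For a transitive set $R$, equation (1) and Fubini's theorem give
$$
e_N(R)=\frac{N(N-1)(N-2)}2\int_0^1t^{N-3}H(t)\,dt .
$$
If $e_2(R)=0$, then $e_N(R)=0=\Phi_N(0)$. Otherwise write $e_2(R)=S_2(p)$. Inserting (2) gives $e_N(R)\ge S_N(p)=\Phi_N(e_2(R))$. Both sides of (2) are continuous in $t$, so equality here is equivalent to equality in (2) for all $t$. Applying this to the error set and to the correct set proves statements 1 and 2. In the diffuse case it also shows that every attainable pair lies in $\Omega_N$.

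**Part 2: Every point is attained.** For $p\in(0,1]$, cut $[0,1)$ at the multiples of $p$, and set $r_p(u)=c+c'-u$ on each resulting block $[c,c')$. Set $r_0(u)=u$. Define a closed loop of rewards by
$$
f_s=r_s\quad(0\le s\le1),\qquad f_s=1-r_{s-1}\quad(1\le s\le2).
$$
The two formulas agree at $s=1$, and $f_2=f_0$. Along this loop, $(\mathrm{Err}_2,\mathrm{Err}_N)$ follows the lower boundary of $\Omega_N$ from $(0,0)$ to $(1,1)$ and returns along the upper boundary. This is a simple closed curve, since $\Phi_N(e)<e<1-\Phi_N(1-e)$ for $0<e<1$.

For $h\in[0,1]$, let $f_{s,h}(u)=(1-h)f_s(u)+hu^2$. This reward consists of finitely many nonconstant polynomial pieces, so it is tie-free. Along any convergent sequence of parameters $(s,h)$, the rewards converge almost everywhere. By dominated convergence, $(\mathrm{Err}_2,\mathrm{Err}_N)$ is continuous in $(s,h)$.

At $h=1$ the loop is constant. The boundary curve has nonzero winding number about each interior point of $\Omega_N$, so the homotopy passes through every such point.

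Finally, evaluate $f_{s,h}$ at the midpoints of $M$ equal cells, and regard the cells as equally likely outcomes. By dominated convergence, both errors tend to those of $f_{s,h}$ as $M\to\infty$. ∎

### Proof of Theorem 4.3

Apply Theorem 4.2 in each context, use $\Phi_N\ge\Psi_N$, and average with Jensen's inequality. This proves the bounds involving $\Psi_N$. Finite mixtures of diffuse contexts attain exactly the convex hull of $\Omega_N$, which is the stated region.

For block lengths $\ell_i$ summing to one, Jensen's inequality gives $\sum_i\ell_i^N\ge(\sum_i\ell_i^2)^{N-1}$. Hence $\Phi_N(e)\ge e^{N-1}$, with equality at $e=1/k$. Since $e^{N-1}$ is convex, we obtain $\Psi_N(e)\ge e^{N-1}$ and $\Psi_N(1/k)=k^{1-N}$.

Parametrize $[\frac1{k+1},\frac1k]$ by $q\in[0,\frac1{k+1}]$, with $p=(1-q)/k$ and $e=kp^2+q^2$. Then $e$ decreases in $q$, and in the interior
$$
\Phi_N'(e)=\frac N2\cdot\frac{p^{N-1}-q^{N-1}}{p-q}=\binom N2\int_0^1\big(sp+(1-s)q\big)^{N-2}ds .
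$$
The right side is convex in $q$. Its derivative at $q=0$ is
$$
\frac N2\,k^{3-N}\Big(1-\frac{N-2}k\Big),
$$
which is nonnegative for $k\ge N-2$. For these $k$, the slope $\Phi_N'$ is nondecreasing in $q$, so $\Phi_N$ is concave on the interval and lies above its chord.

Replace $e^{N-1}$ by its chords on all of these intervals. The result is a convex function below $\Phi_N$, and hence below $\Psi_N$. By convexity, $\Psi_N$ also lies below these chords, so it equals them. ∎

### Proof of Corollary 4.4

Each error incurs a loss of at least $\log2$, so $\mathcal L_N\ge(\log2)\mathrm{Err}_N$. Theorem 4.3 gives both inequalities.

For sharpness, take the diffuse reward $r(u)=K\lfloor u/p\rfloor-u/K$ with $K>1$. Its error set is a $p$-block pattern. As $K\to\infty$, its loss tends uniformly to $\log2$ on pairs within a block and to zero on all other pairs. Thus $\mathrm{Err}_2=S_2(p)$ and $\mathcal L_N\to(\log2)S_N(p)$. For $p=0$, use $r(u)=Ku$. Every point on the graph of $\Psi_N$ is a finite convex combination of points on the graph of $\Phi_N$, so mixing contexts completes the proof. ∎

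## B Proofs for Comparing Data Designs

### Proof of Proposition 5.1

The rejected and chosen quantiles have joint density $Nv^{N-2}$ on $u<v$. Among sets of area $e/2$, its integral is smallest on the sublevel set $\{u<v<\sqrt e\}$, where it equals $e^{N/2}$. Apply this to the error set and to the correct set, and average over contexts using the convexity of $e^{N/2}$.

The reward that reverses only $[0,\sqrt e)$ attains the lower boundary, and negatives of such rewards attain the upper boundary. Mixing two contexts with the same pairwise error fills the region between them. ∎

### Proof of Theorem 5.2

The objective is an average over contexts, so it suffices to treat one context. Put $V=W-2\lambda$, which has the same monotonicity as $W$, and define
$$
C(f)=\iint_{u<v,\ f(u)\ge f(v)}V(u,v)\,du\,dv .
$$
The left side of the theorem is the infimum of $C$ over tie-free $f$. Each sum on the right is the value of $C$ at a tie-free block reversal. It remains to show that $C(f)$ is at least the right side.

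First let $f$ be a step function. Suppose it has adjacent steps $[\alpha,z)$ and $[z,\beta)$ with values $h\ge l$, and let $z$ vary over $[\alpha,\beta]$. Pairs inside $[\alpha,\beta)$ are counted in $C$ for every $z$. Only two kinds of contribution depend on $z$.

- A point $u<\alpha$ with $l\le f(u)<h$ contributes $\int_z^\beta V(u,v)\,dv$. Its derivative $-V(u,z)$ is nonincreasing in $z$.
- A point $v\ge\beta$ with $l<f(v)\le h$ contributes $\int_\alpha^zV(u,v)\,du$. Its derivative $V(z,v)$ is nonincreasing in $z$.

Hence $C$ is concave in $z$, and moving $z$ to one of the two endpoints removes a step without increasing $C$. Repeating this, we reach a step function with strictly increasing values. Its cost is one of the sums on the right side.

Now let $f$ be tie-free. Replacing $f$ by $\arctan f$, we may assume it is bounded. Its averages $f_n$ over dyadic intervals converge to $f$ almost everywhere. Since $f(u)\neq f(v)$ for almost every pair, dominated convergence gives $C(f_n)\to C(f)$, and the bound passes to the limit. ∎

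### Proof of Proposition 5.3

Split the outcomes into consecutive intervals $I_1,\dots,I_k$, each of base probability $1/k$, and reverse the ranking inside each one. This reward has $\mathrm{Err}_N=k^{1-N}$ under $P_{\text{base}}$. Its pairwise error under $Q$ is $\sum_iQ(I_i)^2\ge1/k$, so $E_k\ge1/k$. If $P_{\text{base}}=Q$, Theorem 4.3 gives $E_k\le1/k$.

If $E_k=1/k$, then $Q(I_i)=1/k$ for every $i$. The distribution functions of $Q$ and $P_{\text{base}}$ then differ by at most $1/k$ everywhere. When $P_{\text{base}}\ne Q$, this fails for all large $k$. ∎
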